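# Tolerant relative-error unateness testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Palit, Peshawaria, Pires, Servedio and Zhang showed that unateness of $f:\{0,1\}^n\to\{0,1\}$ can be tested in relative error with $\tilde O(\log(N)/\varepsilon)$ samples and queries, where $N=|f^{-1}(1)|$. We show that neither the logarithmic cost nor its independence of $n$ survives if the tester must also accept functions that are close to unate.

Fix any constants $0<\varepsilon_1<\varepsilon_2<1$ and $0<\alpha<1$, and let $N\le 2^{\alpha n}$. Distinguishing relative distance at most $\varepsilon_1$ from at least $\varepsilon_2$ requires $2^{\Omega(\sqrt{\log N})}$ oracle calls, even for adaptive testers that know $N$. More generally, the logarithm of the optimal complexity is $\min\{\log N,\sqrt{\log N}\log n\}$, up to a factor $O(\log\log N)$, and the upper bound is non-adaptive. We also show that when $n\ge N^2$ and $\varepsilon_2=1/3$, tolerating just $c\le N/100$ wrong values requires $c^{1-o(1)}$ calls. All of these results hold for monotonicity as well.

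## 1 Introduction

A Boolean function is *unate* if it becomes monotone once some of its variables are negated. In the *relative-error* model of [CDH+25], a tester can query $f$ and can draw uniform samples from $f^{-1}(1)$. Distance is measured by
$$\mathsf{reldist}(f,g)=\frac{|f^{-1}(1)\,\triangle\, g^{-1}(1)|}{N},\qquad N=|f^{-1}(1)|.$$
We count both samples and queries as *calls*. Monotonicity [CDH+25] and unateness [CPP+25] can be tested with $\tilde O(\log(N)/\varepsilon)$ calls in any dimension. The exponent of $\log N$ is optimal: for each constant $\kappa>0$, adaptive testers need $(\log N)^{1-\kappa}$ calls at some constant distance [CCC+25].

These testers reject on finding a single violation, so they promise nothing about a unate function with a few corrupted values. *Tolerant* testing [PRR06] asks for such a promise. In the standard model, the strongest published lower bounds we know for tolerant unateness testing at constant distances are $2^{\Omega(n^{1/4})}$ for non-adaptive testers [CDL+24], building on [PRW22], and $\tilde\Omega(n)$ for adaptive testers [LW19]. Scaled to a subcube of dimension about $\log N$, these read $2^{\Omega((\log N)^{1/4})}$ and $\tilde\Omega(\log N)$.

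**This work: Tolerance in the relative-error model.** An *$(\varepsilon_1,\varepsilon_2)$-tester* must accept if $f$ has relative distance at most $\varepsilon_1$ from unateness and reject if that distance is at least $\varepsilon_2$, in each case with probability at least $2/3$. Throughout, testers may be adaptive and are given the exact value of $N$. We ask how much tolerance can be added to the result of [CPP+25].

### 1.1 Our results

**Lower bounds.** Our main theorem applies to every pair of constant distances, for example $0.01$ and $0.99$.

**Theorem 1 (Adaptive lower bound).** *Fix constants $\alpha,\varepsilon_2\in(0,1)$. Let $N\le2^{\alpha n}$ be sufficiently large, let $\ell=\log N$, and let $(\log\ell)^2/\sqrt\ell\le\varepsilon_1<\varepsilon_2$. Every $(\varepsilon_1,\varepsilon_2)$-tester makes*

*(a) at least $2^{\Omega(\varepsilon_1\sqrt\ell)}$ calls, and*

*(b) at least $\min\{N^{1/3},\,n^{\Omega(\varepsilon_1\sqrt{\ell/\log\ell})}\}$ calls if $n\ge\ell^7$.*

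When $N=2^{\alpha n}$ and $\varepsilon_1$ is constant, part (a) gives $2^{\Omega(\sqrt n)}$. Our second lower bound shows that in high dimension even a tiny tolerance is expensive.

**Theorem 2 (Few errors).** *Let $c$ be sufficiently large, $N\ge100c$ and $n\ge N^2$. Every $(c/N,1/3)$-tester makes at least $c\cdot2^{-O(\sqrt{\log c})}$ calls.*

So a tester whose cost is $\mathrm{polylog}(N)$ in all dimensions can tolerate only $\mathrm{polylog}(N)$ wrong values. At the other extreme, for $n\ge N^2$, $(0.01,1/3)$-testing takes $N^{1-o(1)}$ calls, almost enough to list $f^{-1}(1)$.

**Upper bound.** Theorem 1 is close to optimal at constant distances.

**Theorem 3 (Non-adaptive algorithm).** *Let $n,N\ge2$ and $\varepsilon\in(0,1)$. Given $N$, a non-adaptive algorithm estimates the relative distance to unateness within $\pm\varepsilon$, with probability at least $2/3$, using $n^{O(\sqrt{\log N}/\varepsilon)}$ calls.*

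As in [CPP+25], non-adaptive means that all queries are made in one batch after the samples are drawn.

**Corollary 4.** *Fix constants $0<\varepsilon_1<\varepsilon_2<1$ and $0<\alpha<1$. For large $N\le2^{\alpha n}$, the optimal complexity $Q$ of $(\varepsilon_1,\varepsilon_2)$-testing satisfies*
$$\Omega\!\left(\frac{\Lambda}{\log\log N}\right)\le\log Q\le O(\Lambda),\qquad \Lambda=\min\{\log N,\sqrt{\log N}\,\log n\}.$$

*Proof.* For the lower bound, use Theorem 1(a) if $n<\ell^7$ and Theorem 1(b) otherwise. For the upper bound, let $\varepsilon=(\varepsilon_2-\varepsilon_1)/3$. Either use Theorem 3, or draw $\lceil N\ln(3/\varepsilon)\rceil$ samples, which with probability at least $2/3$ include all but $\varepsilon N$ points of $f^{-1}(1)$. ∎

All four statements also hold for monotonicity. Our yes-functions are close to non-increasing and our no-functions are far from every unate function, so for the lower bounds it suffices to negate all variables.

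### 1.2 Discussion

The authors of [CPP+25] ask whether sparsity governs the relative-error complexity of other "semantic" properties. Corollary 4 shows that for tolerant testing this already fails for unateness. With the same $N$, the complexity is $N^{o(1)}$ when $\log n=o(\sqrt{\log N})$ and $N^{\Theta(1)}$ when $\log n\ge\sqrt{\log N\log\log N}$.

We leave open the $\log\log N$ gap in Corollary 4. Our hard functions are exponentially sparse, so they give no new bound in the standard model.

## 2 Techniques

### 2.1 Lower bounds

View points as subsets of $[n]$. The upper half of a $k$-dimensional subcube is far from downward closed, since one must either delete it or add the equally large lower half. The same holds for a union of upper halves of independent random subcubes. These unions are our no-functions.

In a yes-function, the subcubes come in *bundles* indexed by the words of a code. The subcubes of a bundle have nearly disjoint upper halves. From $t$ layers below the middle downward, however, they overlap so heavily that this whole part can be added at little cost. The $t$ layers in between cost only an $O(t/\sqrt k)$ fraction.

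The overlap lies almost entirely where $f=0$, so it cannot be seen directly. A tester must find two subcubes of one bundle, and knowing one of them completely is of little help in finding another. The cheapness of a band of middle layers is also used in [PRW22, CDL+24]. Those constructions hide which variables span a subcube, whereas we can reveal them. This is why our argument handles adaptivity.

Theorem 2 uses a simpler form of sharing, together with the moment-matching method that [RRSS09] developed for counting distinct elements.

### 2.2 Upper bound

Using the directed Poincaré inequality of [FF25], we approximate the distance to monotonicity by the minimum of a convex function whose smoothness depends on $\log N$ and not on $n$. Accelerated gradient descent nearly attains this minimum in $O(\sqrt{\log N}/\varepsilon)$ local steps. As in [PR07], a local computation can be simulated around random samples. One set of Hamming balls serves all $2^n$ orientations.

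## 3 Preliminaries

Logarithms are base 2, and $a_+=\max\{a,0\}$. We identify $f$ with the set family $F=f^{-1}(1)$. A *downset* is a family closed under taking subsets. A *violation* is a pair $y\subset x$ with $x\in F$ and $y\notin F$. Two violations are *disjoint* if they have no endpoint in common. We write $y\lessdot x$ if $y\subset x$ and $|x\setminus y|=1$. All norms use counting measure.

**Lemma 5.** *Suppose $F$ has $p$ disjoint violations, and each coordinate belongs to at most $b$ members of $F$. Then $|F\triangle G|\ge\min\{p,|F|-2b\}$ for every unate $G$.*

*Proof.* If $G$ is a downset, it disagrees with $F$ at an endpoint of each violation. Otherwise $G$ is non-decreasing in some coordinate $i$. At least $|F|-2b$ members $z\in F$ satisfy $i\notin z$ and $z\cup\{i\}\notin F$. The pairs $\{z,z\cup\{i\}\}$ are disjoint, and $G$ disagrees with $F$ on each. ∎

The next two results are needed only in Section 6.

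**Theorem 6 ([FF25, Theorem 1.10], with the order reversed).** *For every $u:\{0,1\}^n\to\mathbb R$ there is a non-increasing $v:\{0,1\}^n\to\mathbb R$ with*
$$\|u-v\|_2^2\le\tfrac12\sum_{y\lessdot x}(u(x)-u(y))_+^2.$$

**Theorem 7 ([BT09, Theorem 4.4]).** *Let $V$ be finite and let $\Phi:\mathbb R^V\to\mathbb R$ be convex with $\beta$-Lipschitz gradient. Let $g^*$ minimize $\Phi$ on $[0,1]^V$, and let $\Pi$ clip each coordinate to $[0,1]$. There are universal coefficients $\tau_j$ such that the iteration*
$$g_0=z_1=0,\qquad g_j=\Pi\big(z_j-\nabla\Phi(z_j)/\beta\big),\qquad z_{j+1}=g_j+\tau_j(g_j-g_{j-1})$$
*satisfies $\Phi(g_j)\le\Phi(g^*)+2\beta\|g^*\|_2^2/(j+1)^2$ for all $j\ge1$.*

## 4 An adaptive lower bound: Proof of Theorem 1

Let $\gamma=(1-\varepsilon_2)/8$. We first build hard families over $[m]$. The construction has integer parameters $k=2h+1$, $t$ and $M$, and a real parameter $\rho>0$. Put
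$$L=\lceil1/\rho\rceil,\qquad T=LM,\qquad N_0=T2^{k-1}.$$
We assume that $k$ is sufficiently large in terms of $\gamma$, and that
$$k\le\gamma m/6,\qquad\log k\le t\le\sqrt k,\qquad\rho\le1/k,\qquad T(k/m)^{k/4}\le\rho.\tag{1}$$

### 4.1 Bundles

A *bundle* is a random tuple $(S_1,\dots,S_M)$ of $k$-subsets of $[m]$ with three properties.

* **(B1)** Each $S_j$ is uniformly distributed.
* **(B2)** In every outcome, at most $2M\binom kh$ sets of size at most $h-t$ are contained in some $S_j$.
* **(B3)** For every $j$, every $k$-set $S$ and every $z$ with $|z|>h$,
$$\Pr[z\subseteq S_{j'}\text{ for some }j'\ne j\mid S_j=S]\le\rho.$$

**Lemma 8.** *Let $kq\le m$ and $M=q^{h-t}$. A bundle exists in each of the following cases:*

*(a) $q=2$ and $\rho\ge2^{-t}$;*

*(b) $q\ge k$ is prime and $\rho\ge(kq/m)^t$.*

*Proof.* Take words $w^1,\dots,w^M\in[q]^k$, specified below, and an independent uniformly random injection $\pi:[k]\times[q]\to[m]$. Let
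$$S_j=\{\pi(i,w^j_i):i\in[k]\}.$$
Then (B1) holds. At most $\binom krq^r\le\binom khq^r$ sets of size $r$ lie in some $S_j$, and summing over $r\le h-t$ gives (B2). It remains to check (B3).

(a) Choose the words independently and uniformly. Given $\pi$ and $w^j$, each other $S_{j'}$ contains $z$ with probability either $0$ or $2^{-|z|}$. A union bound gives probability at most $M2^{-h}=2^{-t}$.

(b) Use the Reed–Solomon code: evaluate all polynomials over $\mathbb F_q$ of degree less than $h-t$ at $k$ distinct points. Then $|S_j\cap S_{j'}|<h-t$ for $j\ne j'$, so the event in (B3) is impossible unless $|z\setminus S|>t$. It also requires $z\setminus S$ to lie in the image of $\pi$. Given $S_j=S$, the rest of the image is a uniform $(kq-k)$-subset of $[m]\setminus S$. Hence the probability is at most $(kq/m)^t$. ∎

### 4.2 Distributions $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$

For a $k$-set $S$, let $\mathrm{Top}(S)=\{z\subseteq S:|z|>h\}$. This family has $2^{k-1}$ members. Both distributions are generated as follows.

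1. Draw $S_1,\dots,S_T$ in $L$ independent groups of $M$. In $\mathcal D_{\rm yes}$ each group is a bundle. In $\mathcal D_{\rm no}$ each group consists of independent uniform $k$-sets.
2. Let $F_0=\bigcup_j\mathrm{Top}(S_j)$.
3. Let $J$ be a uniformly random family of $N_0-|F_0|$ sets of size $k+1$, and output $F=F_0\cup J$.

The only purpose of $J$ is to make $|F|$ exactly $N_0$. We will prove the following three lemmas.

**Lemma 9.** *With probability at least $0.99$, $F\sim\mathcal D_{\rm yes}$ differs from some downset in at most $3tN_0/\sqrt k$ points.*

**Lemma 10.** *With probability at least $0.99$, $F\sim\mathcal D_{\rm no}$ differs from every unate family in at least $(1-3\gamma)N_0$ points.*

**Lemma 11.** *For any adaptive algorithm making at most $Q$ calls, the acceptance probabilities under $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ differ by at most $12Q^2\rho$.*

### 4.3 Proof of Theorem 1 assuming Lemmas 9–11

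Let $m=\lfloor(1-\alpha)n\rfloor$ and $t=\lfloor\varepsilon_1\sqrt k/4\rfloor$. Below we choose $k$, $q$ and $\rho$ so that Lemma 8 applies, (1) holds, and $N_0\le N^{0.9}$.

**Reaching sparsity $N$.** Write $N=pN_0+r$ with $0\le r<N_0$. Let $E$ consist of the lexicographically first $p$ strings of $\{0,1\}^{n-m}$. This is a downset, and it is a proper subset because $p<N\le2^{n-m}$. Since $r<N_0\le2^m$, we can fix a set $W$ of $r$ points outside $\{0,1\}^m\times E$. The family
$$\widehat F=(F\times E)\cup W$$
has exactly $N$ members. Each call to $\widehat F$ can be simulated with at most one call to $F$.

A product of downsets is a downset. So in the event of Lemma 9, $\widehat F$ has relative distance at most $3t/\sqrt k+N^{-0.1}\le\varepsilon_1$ from a downset.

A unate function stays unate on each subcube $\{0,1\}^m\times\{e\}$. So in the event of Lemma 10, $\widehat F$ has relative distance at least $(1-3\gamma)(1-N^{-0.1})\ge\varepsilon_2$ from unateness.

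A tester therefore distinguishes the two distributions with advantage at least $0.3$. By Lemma 11,
$$Q\ge\frac1{7\sqrt\rho}.\tag{2}$$

**Part (a).** Let $k$ be the largest odd integer at most $\gamma(1-\alpha)\ell/12$, and take $q=2$ and $\rho=2^{-t}$.

Since $n\ge\ell$, we have $k\le\gamma m/6\le m/48$. Also $t=\Omega(\log^2\ell)$, so $t\ge\log k$ and $\rho\le1/k$. Here $T=2^h$, and hence $T(k/m)^{k/4}\le2^{h-k}\le\rho$. Finally, $N_0\le2^{2k}\le N^{0.9}$. Now (2) gives $Q\ge2^{t/2}/7=2^{\Omega(\varepsilon_1\sqrt\ell)}$.

**Part (b).** Let $k$ be the largest odd integer at most $\ell/(10\log\ell)$, let $q\in[k,2k]$ be prime, and take
$$\rho=\max\{m^{-t/2},N^{-0.7}\}.$$
For large $N$ we have $m\ge\ell^6$ and $k,q\le\ell$. Thus $kq/m\le m^{-1/2}$, and Lemma 8(b) applies. Since $t=\Omega(\log^{3/2}\ell)$, the first three conditions of (1) hold. For the fourth,
$$T(k/m)^{k/4}\le\frac2\rho\Big(\frac{q^2k}m\Big)^{k/4}\le\frac2\rho\,m^{-k/8}\le\frac{m^{-t}}\rho\le\rho.$$
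Finally, $N_0\le2N^{0.7}\ell^{k/2}2^k\le N^{0.9}$. Now (2) gives $Q\ge\frac17\min\{m^{t/4},N^{0.35}\}$, which implies the stated bound. ∎

### 4.4 Proofs of Lemmas 9–11

We begin with three estimates that hold under both distributions. First, if $|z|\ge k/4$ and $S$ is a uniform $k$-set, then by (1),
$$\Pr[z\subseteq S]\le(k/m)^{k/4}\le\rho/T.\tag{3}$$
In particular, the groups of $\mathcal D_{\rm no}$ also satisfy (B1) and (B3).

Second, for any fixed $z$,
$$\Pr[z\in J\mid S_1,\dots,S_T]\le N_0\Big/\binom m{k+1}\le T(2k/m)^k\le\rho.\tag{4}$$
This also shows that there are enough $(k+1)$-sets to form $J$.

Third, call a pair $(j,z)$ with $z\subseteq S_j$ *shared* if $z\subseteq S_{j'}$ for some $j'\ne j$. Applying (B3) within the group of $j$ and (3) outside it gives
$$\Pr[(j,z)\text{ is shared}\mid S_j=S]\le2\rho\qquad\text{for }z\in\mathrm{Top}(S).\tag{5}$$
The size of $J$ is at most the number of shared pairs with $|z|>h$. Hence $\mathbf E|J|\le2\rho N_0$.

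*Proof of Lemma 9.* Let $D$ be the downset of all sets contained in some $S_j$. Every member of $D\setminus F$ has size at most $h$. By (B2), at most $2T\binom kh$ of them have size at most $h-t$. Each of the remaining $t$ layers contributes at most $T\binom kh$. Using $\binom kh\le2^k/\sqrt k$, we get
$$|D\setminus F|\le2(t+2)N_0/\sqrt k.$$
Also $F\setminus D=J$, and by Markov's inequality $|J|\le200N_0/k$ with probability at least $0.99$. For large $k$, the sum of these bounds is at most $3tN_0/\sqrt k$. ∎

*Proof of Lemma 10.* Let $B$ be the total number of shared pairs. At most an $e^{-k/8}$ fraction of the subsets of $S_j$ have size below $k/4$. By independence and (3), each larger subset is shared with probability at most $\rho$. Thus $\mathbf EB\le2N_0(e^{-k/8}+\rho)$, and so $B\le\gamma N_0/2$ with probability $1-o(1)$ as $k\to\infty$.

Next, the probability that some coordinate belongs to at least $\gamma T$ of the sets $S_j$ is at most
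$$m\Big(\frac{ek}{\gamma m}\Big)^{\lceil\gamma T\rceil}\le\frac{2ek}\gamma\,2^{-\gamma T}=o(1).$$
Here we used $ek/(\gamma m)\le1/2$ and $T\ge k$. Outside these two bad events, each coordinate belongs to at most $\gamma N_0+|J|\le\frac32\gamma N_0$ members of $F$.

For each $j$, reflect every chain in a symmetric chain decomposition of the subsets of $S_j$. This gives a bijection $\sigma_j$ from $\mathrm{Top}(S_j)$ to the subsets of $S_j$ of size at most $h$, with $\sigma_j(z)\subset z$. Each pair $(\sigma_j(z),z)$ is a violation.

Discard the at most $B$ of these for which $(j,\sigma_j(z))$ is shared. In each remaining violation, neither endpoint is contained in any other $S_{j'}$, so these violations are disjoint. Lemma 5 with $p=N_0-B$ and $b=\frac32\gamma N_0$ completes the proof. ∎

*Proof of Lemma 11.* We may assume that the algorithm is deterministic, first draws $Q\ge1$ samples, and then makes $Q$ adaptive queries.

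Generate the $a$-th sample by choosing $j_a\in[T]$ uniformly and then $x_a\in\mathrm{Top}(S_{j_a})$ uniformly. Return $x_a$ if $j_a$ is the least index $j$ with $x_a\subseteq S_j$. Otherwise return a uniform member of $J$. The result is exactly uniform on $F$.

The indices $j_1,\dots,j_Q$ lie in different groups except with probability at most $Q^2/L\le Q^2\rho$. Fix any such indices. By (B1), the sets $A_a=S_{j_a}$ are independent uniform $k$-sets.

Define the *ideal run* to be the run in which the algorithm receives $x_1,\dots,x_Q$ and its queries are answered according to
$$U=\bigcup_a\mathrm{Top}(A_a)\subseteq F.$$
The law of the ideal run depends neither on the fixed indices nor on which distribution we started from. The real run equals the ideal run unless some $(j_a,x_a)$ is shared, or some ideal query lies in $F\setminus U$. By (5), the first event has probability at most $2Q\rho$.

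For the second event, condition on all $A_a$ and $x_a$, which fixes the ideal queries. The groups remain independent, and the group of $j_a$ is conditioned only on $S_{j_a}=A_a$. A fixed query $z$ can lie in $F\setminus U$ in three ways:

* $z\in\mathrm{Top}(S_j)$ for an unsampled index $j$ in a sampled group. By (B3), this has probability at most $Q\rho$.
* $z\in\mathrm{Top}(S_j)$ for an index $j$ in an unsampled group. By (3), this has probability at most $\rho$.
* $z\in J$. By (4), this has probability at most $\rho$.

Under either distribution, then, the acceptance probability differs from that of the ideal run by at most
$$Q^2\rho+2Q\rho+Q(Q+2)\rho\le6Q^2\rho.\qquad∎$$

## 5 Tolerating few errors: Proof of Theorem 2

### 5.1 The two distributions

The parameters of this section are
$$d=\lceil\sqrt{\log c}\,\rceil,\quad L=\Big\lfloor\frac c{8^d}\Big\rfloor,\quad M=\Big\lfloor\frac{N-1}{2L8^d}\Big\rfloor,\quad R=M8^d,\quad T=LR.$$
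Then $M\ge49$ and $0.48N\le T\le(N-1)/2$.

**Lemma 12.** *There are distributions $\mu_{\rm yes}$ and $\mu_{\rm no}$ on the divisors of $R$ with the same first $d$ moments, such that $\mu_{\rm yes}$ is supported on $[M,R]$ and $\mu_{\rm no}(1)\ge5/6$.*

*Proof.* Let $x_j=M8^j$ for $0\le j\le d$. By Lagrange interpolation, every polynomial $P$ of degree at most $d$ satisfies
$$P(1)=\sum_j\lambda_jP(x_j),\qquad\lambda_j=\prod_{i\ne j}\frac{x_i-1}{x_i-x_j}.$$
We have $\lambda_0>0$ and $|\lambda_j|\le7^{-j}\prod_{s\ge1}(1-8^{-s})^{-1}\le\frac76\cdot7^{-j}$. So the negative coefficients have total absolute value less than $1/5$. Move their terms to the left side. Taking $P=1$ shows that the two sides now have equal total weight, which is less than $6/5$. After normalizing, let $\mu_{\rm no}$ be the left side and $\mu_{\rm yes}$ the right side. ∎

Given $\mu\in\{\mu_{\rm yes},\mu_{\rm no}\}$, draw $F$ as follows.

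1. Take $L$ blocks of $R$ *leaves* each.
2. Independently for each block, draw $X\sim\mu$ and partition the block uniformly at random into parts of size $X$. Give each part its own *hub*.
3. Assign distinct uniformly random coordinates in $[n-N]$ to all leaves and hubs.
4. Put $\{v\}$ and $\{v,\mathrm{hub}(v)\}$ in $F$ for each leaf $v$. Add $\emptyset$, and add $N-2T-1$ fixed singletons from the last $N$ coordinates.

Then $|F|=N$. Under $\mu_{\rm yes}$ there are at most $LR/M\le c$ hubs, and adding their singletons makes $F$ a downset.

Under $\mu_{\rm no}$, with probability at least $0.99$, at least $0.8L$ blocks have $X=1$. These blocks give at least $0.8T\ge N/3$ disjoint violations $\{\mathrm{hub}(v)\}\subset\{v,\mathrm{hub}(v)\}$. Every coordinate belongs to at most $R\le N/L$ members of $F$. By Lemma 5, the relative distance to unateness is at least $1/3$.

### 5.2 Indistinguishability

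Consider a deterministic algorithm that draws $Q$ samples and then makes $Q$ adaptive queries, where
$$Q=\lfloor L^{1-1/(d+1)}/100\rfloor=c\cdot2^{-O(\sqrt{\log c})}.$$
Whenever a sample involves a leaf $v$, we also reveal which leaf it is, its coordinate, and the coordinate of its hub.

The choice of sampled leaves and sample types (singleton, pair or fixed member) does not depend on $\mu$. The probability that some block is sampled more than $d$ times is at most $L(Q/L)^{d+1}\le0.01$. Fix a choice for which this does not happen.

Within one block, expose the distinct sampled leaves in order. Suppose $i$ of them have been exposed and they occupy $b$ parts. Given $X$, the next leaf joins a given part containing $a$ exposed leaves with probability $(X-a)/(R-i)$. It enters a new part with probability $(R-bX)/(R-i)$.

The probability of each pattern of common hubs is a product of such factors, and hence a polynomial in $X$ of degree at most $d$. The formula also covers impossible patterns, since the first impossible step contributes a zero factor. By Lemma 12, the pattern has the same law under both choices of $\mu$. The blocks are independent and the coordinates are uniform, so all the revealed information has the same law as well.

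The revealed information determines the answer to every query that contains no unrevealed coordinate of $[n-N]$. Consider the ideal run, which answers $0$ to all other queries. Such an answer is correct unless the first unrevealed coordinate of $[n-N]$ in the query belongs to a leaf or a hub. For each ideal query, this has probability at most $N/(n-2N)\le2/N$.

The two acceptance probabilities therefore differ by at most $2(0.01+2Q/N)<0.1$, whereas a tester would make them differ by at least $0.3$. ∎

## 6 A non-adaptive algorithm: Proof of Theorem 3

Let $\delta(f)$ be the least number of points at which $f$ differs from a downset. Put $\eta=\varepsilon/3$ and $K=\lfloor\log(2N)\rfloor$, and let $V$ be the family of sets of size at most $K$. We extend functions on $V$ by zero. For $g\in\mathbb R^V$ and $y\in V$, define
$$\psi_y(g)=\min_{s\in\mathbb R}\Big[K(s-g(y))^2+\sum_{x\in V:\,y\lessdot x}(g(x)-s)_+^2\Big].$$
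Let $u_g(y)$ be the unique minimizer, and note that $u_g(y)\ge g(y)$. Finally, put
$$\Psi(g)=\sum_{y\in V}\psi_y(g),\qquad\Phi(g)=N+\sum_{x\in V}(1-2f(x))g(x)+\frac{\Psi(g)}\eta.$$
On $[0,1]^V$ we have $\Phi(g)=\|g-f\|_1+\Psi(g)/\eta$.

**Lemma 13.** *The minimum of $\Phi$ on $[0,1]^V$ lies in $[\delta(f)-2\eta N,\ \delta(f)]$.*

**Lemma 14.** *The function $\Psi$ is convex and has $4K$-Lipschitz gradient. The $x$-coordinate of $\nabla\Psi(g)$ depends only on the values of $g$ within Hamming distance $2$ of $x$.*

### 6.1 Proof of Theorem 3 assuming Lemmas 13 and 14

A minimizer $g^*$ of $\Phi$ on $[0,1]^V$ satisfies $\|g^*\|_2^2\le\|g^*\|_1\le N+\Phi(g^*)\le2N$. Apply Theorem 7 with $\beta=4K/\eta$ for $I=\lceil4\sqrt K/\eta\rceil$ steps. The optimization error is at most $\eta N$, so by Lemma 13,
$$|\Phi(g_I)-\delta(f)|\le2\eta N.\tag{6}$$

Write $\Phi(g_I)=\sum_y\phi(y)$, where
$$\phi(y)=|g_I(y)-f(y)|+\psi_y(g_I)/\eta$$
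and $\psi_y=0$ for $y\notin V$. Taking $s=g_I(y)$ shows that $0\le\phi(y)\le1+n/\eta$.

By Lemma 14 and induction on the steps, $\phi(y)$ is determined by the values of $f$ within distance $r=2I+1$ of $y$. If the iteration is run on the zero function, with the same $K$ and $\eta$, then every iterate is zero. Hence $\phi(y)=0$ unless $y$ is within distance $r$ of $F$.

Assign each $y$ to its nearest member of $F$, breaking ties by a fixed order. For $x\in F$, let $w(x)$ be the sum of $\phi(y)$ over the points assigned to $x$. Then $w(x)$ is determined by the values of $f$ within distance $2r$ of $x$, and
$$0\le w(x)\le H:=(n+1)^r(1+n/\eta),\qquad\mathop{\mathbf E}_{x\sim F}w(x)=\Phi(g_I)/N.$$

The algorithm draws $O(nH^2/\eta^2)$ samples and queries the ball of radius $2r$ around each. This takes $n^{O(\sqrt{\log N}/\varepsilon)}$ calls. For every $a\in\{0,1\}^n$, translating these data by $a$ gives samples and balls for $f_a(x)=f(x\oplus a)$. So the algorithm can compute the empirical mean of $w$ for each $f_a$ without further calls.

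By Hoeffding's inequality, a union bound and (6), with probability at least $2/3$ all $2^n$ means are within $3\eta=\varepsilon$ of the respective values $\delta(f_a)/N$. The algorithm outputs the smallest mean. This is correct because the relative distance to unateness is $\min_a\delta(f_a)/N$. For monotonicity, use only $a=1^n$. ∎

### 6.2 Proofs of Lemmas 13 and 14

*Proof of Lemma 13.* Let $D$ be a downset closest to $f$. Since $\delta(f)\le N$, we have $|D|\le2N$, and therefore $D\subseteq V$. Its indicator function has $\Psi=0$ and $\Phi=\delta(f)$. This proves the upper bound.

For the lower bound, take any $g\in[0,1]^V$ and let $u=u_g\ge0$. For $y\lessdot x$ with $x\in V$,
$$(u(x)-u(y))_+^2\le2(u(x)-g(x))^2+2(g(x)-u(y))_+^2.$$
For $x\notin V$ the left side is zero. Each $x\in V$ has at most $K$ lower neighbors, so the left sides sum to at most $2\Psi(g)$. Theorem 6 gives a non-increasing $v$ with $\|v-u\|_2^2\le\Psi(g)$. Also $\|u-g\|_2^2\le\Psi(g)$, and hence $\|v-g\|_2^2\le4\Psi(g)$.

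Let $v'=\min\{1,(v-\eta)_+\}$, which is non-increasing. Using $|v-g|\le\eta+(v-g)^2/(4\eta)$, we obtain
$$v'\le g+\frac{(v-g)^2}{4\eta},\qquad1-v'\le1-g+2\eta+\frac{(v-g)^2}{4\eta}.$$
Sum the first inequality over $f^{-1}(0)$ and the second over $f^{-1}(1)$. This gives
$$\|v'-f\|_1\le\|g-f\|_1+2\eta N+\Psi(g)/\eta=\Phi(g)+2\eta N.$$
For uniform $\theta\in[0,1]$, the downset $\{v'>\theta\}$ differs from $f$ in $\|v'-f\|_1$ points on average. Thus $\delta(f)\le\Phi(g)+2\eta N$. ∎

*Proof of Lemma 14.* We have $\Psi(g)=\min_uP(g,u)$, where
$$P(g,u)=K\|u-g\|_2^2+\sum_{x\in V}\sum_{y\lessdot x}(g(x)-u(y))_+^2.$$
Since $P$ is jointly convex, $\Psi$ is convex. For fixed $u$, the function $P$ is a sum of univariate functions of the coordinates $g(x)$. The derivative of each has Lipschitz constant at most $2K+2|x|\le4K$. Therefore, for all $g,e\in\mathbb R^V$,
$$\Psi(g+e)\le P(g+e,u_g)\le\Psi(g)+\langle\nabla_gP(g,u_g),e\rangle+2K\|e\|_2^2.$$
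Together with convexity, this shows that $\Psi$ is differentiable with $\nabla\Psi(g)=\nabla_gP(g,u_g)$. For a differentiable convex function, this quadratic upper bound is equivalent to the gradient being $4K$-Lipschitz [Nes04, Theorem 2.1.5]. Explicitly,
$$(\nabla\Psi(g))_x=2K(g(x)-u_g(x))+2\sum_{y\lessdot x}(g(x)-u_g(y))_+.$$
Each $u_g(y)$ depends only on the values of $g$ at $y$ and its neighbors, which gives the locality claim. ∎
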